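\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\def\R{\mathbb R}
\def\Ex{\mathbb E}
\def\Pr{\mathbb P}
\def\cK{{\cal K}}
\def\cS{{\cal S}}
\def\cB{{\cal B}}
\def\cW{{\cal W}}
\def\eps{\epsilon}
\def\lmax{\lambda_{\max}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\intr}{int}

\title{Concentration Inequalities and a Local Lemma for Convex Cones, with Application to $l_0$ Regularized Cone Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the random thresholding of a feasible point of a cone program and, more generally, sums of random elements of an arbitrary proper convex cone. From a self-concordant barrier with parameter $\nu$ we first construct an entropy whose conjugate takes the place of the trace of the matrix exponential. It yields Chernoff and Freedman inequalities in the order of the cone, with the classical constants and with $\nu$ in place of the matrix dimension. We then prove a local lemma. If each summand meets at most $\Delta$ of the cone constraints, some outcome satisfies the Chernoff estimate, up to a constant, with $1+\Delta$ in place of $\nu$, whatever the number and the size of the cones. Finally, we apply both results to $l_0$ regularized convex cone programming and obtain nearly feasible points with a global bound on their objective value.
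\end{abstract}

\section{Introduction}

Solutions with few nonzero entries are wanted in many convex models. For cone programs, Lu \cite{Lu} posed this task as
\begin{equation}\label{P}
\begin{array}{ll}
\min & F(x):=f(x)+\lambda\|x\|_0\\
\mbox{s.t.} & Ax-b\in\cK^*,\quad l\le x\le u,
\end{array}
\end{equation}
where $f$ is smooth and convex, $\lambda>0$, $l\le0\le u$, and $\cK^*\subseteq\R^m$ is the dual of a closed convex cone $\cK$. He gave iterative hard thresholding methods that approach local minimizers of \eqref{P}. Local optimality does not imply sparsity, however: every minimizer of $f$ on the feasible set is a local minimizer of \eqref{P}. A global guarantee calls for a way to threshold a feasible point while controlling the error in the order of the cone. The Shapley--Folkman theorem does this at the price of about $m$ extra nonzero entries (see \cite{AAE}), which is useless when $m$ is large.

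For two cones much better tools exist. For linear inequalities they are the Chernoff bound \cite{RT} and the Lov\'asz local lemma, which replaces the number of constraints by the number met by one variable \cite{Sri,Har}. For the semidefinite cone they are the matrix concentration inequalities \cite{Rud,AW,Tr1,Tr2} and the Kadison--Singer theorem \cite{MSS}, of which new proofs, algorithms and higher-rank versions have recently appeared \cite{AS,EJ,JSS,Kat}. Extensions to hyperbolicity cones are given in \cite{SZ,Bra}. These results rest on matrix inequalities or on real-rooted polynomials, neither of which a general cone provides.

For a general cone with barrier parameter $\nu$, Saunderson \cite{Sau} showed that a sum can be approximated to relative error $\eps$ by $O(\nu^2/\eps^2)$ reweighted terms. The order $\nu/\eps^2$ has since been reached; see Friedland \cite{Fri} and the work of Liu cited there. Those theorems concern specially constructed weights, and their cost grows with $\nu$.

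In this paper we show that both the Chernoff bound and its local version hold in every proper cone. Write $X\preceq Y$ for $Y-X\in\cK^*$, and let $\cK^*$ be a product of one or more cones, called blocks. A barrier and a point $e\in\intr\cK^*$ define a trace on each block. Let $\xi_i\in\cK^*$ be independent, with $\sum_i\Ex\xi_i\preceq e$ and with trace at most $\delta$ in each block. For $0<\eps\le1$ consider the event
\begin{equation}\label{event}
-\eps e\ \preceq\ \sum_i(\xi_i-\Ex\xi_i)\ \preceq\ \eps e .
\end{equation}
We first prove that \eqref{event} fails with probability at most $2\nu\exp(-\eps^2/(3\delta))$. This is a special case of a martingale inequality (Theorem \ref{conc}), and it comes from an entropy that we attach to the barrier. We then prove that if each $\xi_i$ takes finitely many values and meets at most $\Delta$ blocks, then \eqref{event} has positive probability as soon as $\delta\log(1+\Delta)\le c\,\eps^2$, with $c$ an absolute constant (Theorem \ref{local}). This condition involves neither the barrier parameter of a block nor the number of summands that meet it, so the ordinary local lemma does not give it. Up to constants, it contains both the local lemma bound for linear inequalities and the Kadison--Singer theorem.

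For \eqref{P} with affine $f$, it follows that one convex relaxation and one pass of random thresholding give a nearly feasible point whose expected objective exceeds the global minimum by $O(\lambda\nu\log(2\nu)/\eps^2)$. When the columns of $A$ are small in a sense that does not involve $m$, $n$ or $\nu$, some outcome has no excess at all.

Subsection \ref{notation} fixes notation, and Section \ref{tech} collects facts on barriers and two topological lemmas. The entropy and the concentration inequalities are in Section \ref{sec-conc}, and the local lemma is in Section \ref{sec-local}. Section \ref{sec-l0} treats problem \eqref{P}, and Section \ref{conclude} discusses what remains open.

\subsection{Notation}\label{notation}

The following assumption is in force throughout.

\begin{assumption}
$\cK=\cK_1\times\cdots\times\cK_N$, where each $\cK_j$ is a closed pointed convex cone with nonempty interior. For each $j$, $\Phi_j$ is a $\nu_j$-logarithmically homogeneous self-concordant barrier for $\cK_j^*$ in the sense of \cite{NN}.
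\end{assumption}

Such barriers always exist \cite{NN}, and $\nu_j$ is often far below the dimension. Let $\Phi=\sum_j\Phi_j$ and $\nu=\sum_j\nu_j$, and let $X^{(j)}$ denote the $j$th block of $X\in\R^m$. Fix $e\in\intr\cK^*$ and put $y^0=-\nabla\Phi(e)$. For $X\in\R^m$ and $a\in\cK^*$ define
\[
\tr(X)=\langle y^0,X\rangle,\qquad \tau(a)=\max_j\,\langle (y^0)^{(j)},a^{(j)}\rangle,
\]
\[
\lmax(X)=\min\{c:X\preceq ce\}=\sup\{\langle y,X\rangle: y\in\intr\cK,\ \langle y,e\rangle=1\},
\]
and $\|X\|_e=\max\{\lmax(X),\lmax(-X)\}$. For the semidefinite cone with $\Phi=-\log\det$ and $e=I$, the quantities $\tr$, $\lmax$ and $\|\cdot\|_e$ are the trace, the largest eigenvalue and the spectral norm. The Euclidean norm is $\|\cdot\|$, and $c_+=\max\{c,0\}$.

\section{Technical preliminaries}\label{tech}

Let $\Phi_*(y)=\sup_X\{-\langle y,X\rangle-\Phi(X)\}$ be the dual barrier. We need three of its properties.

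\begin{lemma}\label{barrier}
\begin{itemize}
\item[\rm(a)] On $\intr\cK$ the function $\Phi_*$ is $C^3$, has a positive definite Hessian, tends to $\infty$ at the boundary, and satisfies $\Phi_*(sy)=\Phi_*(y)-\nu\log s$. Moreover $y^0\in\intr\cK$, $\nabla\Phi_*(y^0)=-e$ and $\tr(e)=\nu$.
\item[\rm(b)] For $y\in\intr\cK$, $a\in\cK^*$ and $h\in\R^m$,
\[
h^T\nabla^2\Phi_*(y)h\ \ge\sum_{j:\,a^{(j)}\ne0}\frac{\langle h^{(j)},a^{(j)}\rangle^2}{\langle y^{(j)},a^{(j)}\rangle^2}.
\]
\item[\rm(c)] $\Phi_*(y^0+h)\le\Phi_*(y^0)-\log(1+\langle h,e\rangle)$ for $h\in\cK$.
\end{itemize}
\end{lemma}

\begin{proof}
The dual of $\Phi_j$ is a $\nu_j$-logarithmically homogeneous self-concordant barrier for $\cK_j$ \cite[Theorem 2.4.4]{NN}, and (a) lists standard consequences. The unit ball of its Hessian norm around $y^{(j)}$ lies in $\cK_j$ \cite[Theorem 5.1.5]{Nes}. The functional $\langle\cdot,a^{(j)}\rangle$ is nonnegative on that ball, which gives (b). For $h\in\cK$ we have $h^T\nabla^2\Phi_*(y)h\le\langle\nabla\Phi_*(y),h\rangle^2$ \cite[Theorem 5.1.14]{Nes}. Hence $s\mapsto\exp(-\Phi_*(y^0+sh))$ is convex, and comparison with its tangent at $0$ gives (c).
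\end{proof}

Let $\cW=\{w\in\R^n_+:\sum_iw_i=1\}$. We use the Knaster--Kuratowski--Mazurkiewicz lemma in the following form.

\begin{lemma}\label{kkm}
Let $U_1,\dots,U_n$ be relatively open in $\cW$. If every $w\in\cW$ lies in some $U_i$ with $w_i>0$, then the $U_i$ have a common point.
\end{lemma}

\begin{proof}
Shrink the open cover $U_i\cap\{w_i>0\}$ to a closed cover $C_i$. Each face of $\cW$ is covered by the $C_i$ belonging to its vertices, so the $C_i$ have a common point \cite{KKM}.
\end{proof}

The next lemma selects directions of negative curvature continuously.

\begin{lemma}\label{select}
Let $Z\subset\R^d$ be compact, and let the symmetric matrix $Q(w)$ and the vector $g(w)$ depend continuously on $w\in Z$. Suppose that each $Q(w)$ has at least $d+2$ negative eigenvalues, or at least one if $d=0$. Then for every $\zeta>0$ there is a continuous unit vector field $h$ on $Z$ with $h^TQh<0$ and $g^Th<\zeta$.
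\end{lemma}

\begin{proof}
If $d=0$, take an eigenvector with a suitable sign. Otherwise let $Q_1=Q+Rgg^T$ with $R=\max_Z\|Q\|/\zeta^2$. This matrix has at least $d+1$ negative eigenvalues, and for a unit vector $h$ the inequality $h^TQ_1h<0$ implies both required inequalities.

By uniform approximation there are a polynomial matrix $Q_2$ and $c>0$ such that, on $Z$, $Q_2-Q_1$ is positive semidefinite and $Q_2$ has at least $d+1$ eigenvalues below $-c$. Let $P(w)$ be the projection of $-Q_2(w)$ onto the semidefinite cone. It is Lipschitz in $w$ and has at least $d+1$ eigenvalues above $c$.

Draw $v$ uniformly from the unit ball. For fixed $w$ we have $\Pr(\|P(w)v\|\le r)=O(r^{d+1})$, uniformly in $w$. If $P(w)v=0$ for some $w\in Z$, then $\|P(w')v\|=O(r)$ at some point $w'$ of an $r$-net of $Z$. Such a net can be chosen with $O(r^{-d})$ points. This event therefore has probability $O(r)$ for all small $r$, and hence probability zero. For $v$ outside it, take $h=Pv/\|Pv\|$.
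\end{proof}

\section{Concentration in a convex cone}\label{sec-conc}

The von Neumann entropy is an integral of shifted log-determinants. We turn this classical formula into a definition. For $1\le\Delta\le\infty$ and $y\in\intr\cK$, let
\begin{gather*}
B(y)=\Phi_*(y)-\Phi_*(y^0)+\langle y-y^0,e\rangle,\\
H_\Delta(y)=\int_0^\Delta B\Big(\frac{y+sy^0}{1+s}\Big)ds,\qquad
E_\Delta(X)=\sup_{y\in\intr\cK}\{\langle y,X\rangle-H_\Delta(y)\}.
\end{gather*}
The function $B$ is nonnegative and vanishes together with its gradient at $y^0$. Thus the integrand and its first two derivatives in $y$ are $O((1+s)^{-2})$, locally uniformly in $y$. So $H_\Delta$ is $C^2$, and by homogeneity
\begin{equation}\label{derivs}
\begin{aligned}
\nabla H_\Delta(y)&=\int_0^\Delta\Big[\nabla\Phi_*(y+sy^0)+\frac e{1+s}\Big]ds,\\
\nabla^2H_\Delta(y)&=\int_0^\Delta\nabla^2\Phi_*(y+sy^0)\,ds.
\end{aligned}
\end{equation}
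For the semidefinite cone, $E_\infty(X)+\nu=\tr\exp X$. The case $\Delta<\infty$ will be used in Section \ref{sec-local}. Being a supremum of affine functions with slopes in $\cK$, the function $E_\Delta$ is convex, lower semicontinuous and nondecreasing for $\preceq$. Also $E_\Delta(0)=0$ and $E_\Delta(X)\ge\tr(X)$.

\begin{lemma}\label{entropy}
The following statements hold, with $1/\infty=0$ and $\log\infty=\infty$.
\begin{itemize}
\item[\rm(i)] $E_\infty(X)+\nu\ge\exp(\lmax(X))$.
\item[\rm(ii)] $E_\Delta(X)$ is finite if and only if $\lmax(X)<\log(1+\Delta)$. On this open set $E_\Delta$ is $C^2$ and $\nabla E_\Delta\in\intr\cK$.
\item[\rm(iii)] If $E_\Delta(X)<\infty$, $a\in\cK^*$ and $\pi=\langle\nabla E_\Delta(X),a\rangle$, then
\[
a^T\nabla^2E_\Delta(X)a\ \le\ \tau(a)\,\pi+\pi^2/\Delta .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $y\in\intr\cK$ and $\rho=\langle y,e\rangle$. By Lemma \ref{barrier} (a) and (c),
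\[
B\Big(\frac{y+sy^0}{1+s}\Big)\le\nu\Big[\log\Big(1+\frac1s\Big)-\frac1{1+s}\Big]+\frac\rho{1+s}-\log\Big(1+\frac\rho s\Big).
\]
The bracket is nonnegative and has integral $1$ over $(0,\infty)$. Maximizing over $y$ with $\rho$ fixed, we get
\begin{equation}\label{lower}
E_\Delta(X)+\nu\ \ge\ \rho\lmax(X)+\int_0^\Delta\Big[\log\Big(1+\frac\rho s\Big)-\frac\rho{1+s}\Big]ds\qquad\forall\rho>0.
\end{equation}
For $\Delta=\infty$ the integral equals $\rho-\rho\log\rho$. Take $\rho=\exp(\lmax(X))$.

(ii) For $\Delta<\infty$ the integral in \eqref{lower} is at least $\Delta\log(1+\rho/\Delta)-\rho\log(1+\Delta)$. Letting $\rho\to\infty$ shows that $E_\Delta(X)=\infty$ when $\lmax(X)\ge\log(1+\Delta)$. Next, for every $\Delta$, \eqref{derivs} gives
\[
\nabla H_\Delta(\rho y^0)=e\int_0^\Delta\Big[\frac1{1+s}-\frac1{\rho+s}\Big]ds .
\]
As $\rho$ runs over $(0,\infty)$, this integral takes every value $c<\log(1+\Delta)$. Hence $E_\Delta(ce)<\infty$ for these $c$, and monotonicity identifies the domain.

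Again by \eqref{derivs},
\[
\langle y^0,\nabla H_\Delta(y)\rangle=\Phi_*\Big(\frac{y+\Delta y^0}{1+\Delta}\Big)-\Phi_*(y),
\]
where the first term is $\Phi_*(y^0)$ if $\Delta=\infty$. This tends to $-\infty$ as $y$ approaches a boundary point of $\cK$. So $H_\Delta$ is of Legendre type, and $\nabla H_\Delta$ maps $\intr\cK$ bijectively onto the interior of the domain of $E_\Delta$, with inverse $\nabla E_\Delta$ \cite[Theorem 26.5]{Roc}. Since $\nabla^2H_\Delta$ is positive definite, $E_\Delta$ is $C^2$, and $\nabla^2E_\Delta(X)=\nabla^2H_\Delta(y)^{-1}$ for $y=\nabla E_\Delta(X)$.

(iii) We may assume $a\ne0$, and we sum only over its nonzero blocks. With $y$ as above, put $\pi_j=\langle y^{(j)},a^{(j)}\rangle$. By \eqref{derivs}, Lemma \ref{barrier} (b) and the Cauchy--Schwarz inequality,
\begin{align*}
h^T\nabla^2H_\Delta(y)h&\ge\sum_j\int_0^\Delta\frac{\langle h^{(j)},a^{(j)}\rangle^2}{(\pi_j+s\tau(a))^2}\,ds\\
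&=\sum_j\frac{\langle h^{(j)},a^{(j)}\rangle^2}{\tau(a)\pi_j+\pi_j^2/\Delta}\ \ge\ \frac{\langle h,a\rangle^2}{\tau(a)\pi+\pi^2/\Delta}.
\end{align*}
Now take $h=\nabla^2H_\Delta(y)^{-1}a$.
\end{proof}

Statement (iii) does the work of the Golden--Thompson inequality and of Lieb's theorem in the matrix case. With it, the supermartingale argument of \cite{Tr1} goes through. Let $\psi(t)=(1+t)\log(1+t)-t$.

\begin{theorem}\label{conc}
Let $\xi_1,\xi_2,\dots$ be an adapted sequence in $\cK^*$ with $\tau(\xi_i)\le\delta$, and let $\Ex_{i-1}$ denote expectation given the past. Put
\[
S_k=\sum_{i\le k}(\xi_i-\Ex_{i-1}\xi_i),\qquad V_k=\sum_{i\le k}\Ex_{i-1}[\tau(\xi_i)\xi_i].
\]
\begin{itemize}
\item[\rm(i)] For $r,\sigma>0$ and either choice of sign,
\[
\Pr\big(\exists k:\ \lmax(\pm S_k)\ge r,\ V_k\preceq\sigma^2e\big)\le\nu\exp\Big(-\frac{\sigma^2}{\delta^2}\,\psi\Big(\frac{\delta r}{\sigma^2}\Big)\Big).
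\]
\item[\rm(ii)] If $\xi_1,\dots,\xi_n$ are independent, $\sum_i\Ex\xi_i\preceq e$ and $0<\eps\le1$, then
\[
\Pr(\|S_n\|_e\ge\eps)\le2\nu\exp(-\eps^2/(3\delta)).
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) Write $E=E_\infty+\nu$, and let $a\in\cK^*$ with $0<\tau=\tau(a)\le\delta$. By Lemma \ref{entropy}, the function $\phi(s)=E(Y+sa)$ satisfies $\phi''\le\tau\phi'$. Thus $\exp(-\tau s)\phi'(s)$ is nonincreasing, and integration gives
\[
\phi(s)\le\phi(0)+\phi'(0)\,\frac{\exp(\tau s)-1}{\tau}\qquad\forall s\in\R .
\]
Fix $\theta>0$ and let $c=(\exp(\theta\delta)-1-\theta\delta)/\delta^2$. The power series shows that $(\exp(\pm\theta\tau)-1)/\tau\le\pm\theta+c\tau$. Since $\phi'(0)\ge0$,
\begin{equation}\label{GT}
E(Y\pm\theta a)\le E(Y)+\langle\nabla E(Y),\,\pm\theta a+c\,\tau(a)a\rangle ,
\end{equation}
and this also holds for $a=0$.

Let $X_k=\pm\theta S_k-cV_k$ and $M_k=\Ex_{k-1}[\pm\theta\xi_k+c\,\tau(\xi_k)\xi_k]$. Then $X_k=Y\pm\theta\xi_k$, where $Y=X_{k-1}-M_k$ is determined by the past. By \eqref{GT} and convexity,
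\[
\Ex_{k-1}E(X_k)\le E(Y)+\langle\nabla E(Y),M_k\rangle\le E(X_{k-1}).
\]
So $E(X_k)$ is a positive supermartingale that starts at $\nu$. On the event in question it reaches $\exp(\theta r-c\sigma^2)$, by Lemma \ref{entropy} (i). The maximal inequality bounds the probability of this by $\nu\exp(c\sigma^2-\theta r)$. Choose $\theta=\delta^{-1}\log(1+\delta r/\sigma^2)$.

(ii) Here $V_n\preceq\delta e$. Apply (i) with $\sigma^2=\delta$ and use $\psi(\eps)\ge\eps^2/3$.
\end{proof}

\begin{remark}\label{l1}
For rank-one semidefinite matrices, $\tau(\xi)$ is the norm of $\xi$ and $\tau(\xi)\xi=\xi^2$, so we recover the tail function of \cite{Tr1,Tr2}. For higher rank those papers are stronger, since they only need a bound on the norm. That strengthening is false in general cones. Let $\cK^*=\{(t,z)\in\R^{1+n}:\|z\|_1\le t\}$, which has a barrier with $\nu=2n$, and let $e=(1,0)$. Let $\xi_i=(1,\pm{\bf e}_i)/n$ with random signs, where ${\bf e}_i$ is a coordinate vector. Then $\sum_i\Ex\xi_i=e$ and $\|\xi_i\|_e=2/n$, but $\|S_n\|_e=1$ always.
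\end{remark}

\section{A local lemma for cone constraints}\label{sec-local}

In this section we remove $\nu$ from Theorem \ref{conc} (ii), at the price of obtaining only one good outcome. Fix $\delta>0$ and $1\le\Delta<\infty$, and put $\kappa=\delta\log(1+\Delta)$. We begin with vectors $v_i^+,v_i^-\in\cK^*$, $1\le i\le n$, and $\mu>0$ such that
\begin{equation}\label{data}
\tau(v_i^\pm)\le\delta,\qquad\tr(v_i^\pm)\le\Delta\delta,\qquad\sum_im_i\preceq\mu e,
\end{equation}
where $m_i=v_i^+ +v_i^-$. Let $d_i=v_i^+-v_i^-$. Given $p^0\in(0,1)^n$, we want to round $p^0$ while changing $\sum_ip_i^0d_i$ only slightly.

Each index $i$ receives three variables: the value $p_i$ being rounded, a slack $t_i$, and a variable $q_i$ whose value $1$ means that $i$ is postponed. We shall define a nonconvex potential that has many directions of negative curvature as long as no index is finished. This allows a whole simplex of states to descend at once, after which Lemma \ref{kkm} yields one state in which all indices are finished. Passing from one index to all of them in this way is the idea of the topological Hall theorem \cite{AH}. Pushing a family past critical points of high index is familiar from min-max theory \cite{LS}, and counting eigenvalues through a trace is standard in discrepancy theory (see \cite{PV}).

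A \emph{state} is a point $s=(z,t)$ with $z=(p,q)\in[0,1]^{2n}$ and $t\in\R^n_+$. Let $z^0=(p^0,\frac34,\dots,\frac34)$, $\rho=\log(1+\Delta)/\mu$ and $\eta=1/(400\sqrt{\rho\delta})$. Define
\begin{align*}
X_{1,2}(s)&=\rho\sum_i\big[\pm\eta(p_i-p_i^0)d_i-t_im_i\big],\\
X_3(s)&=\rho\sum_i\big[\eta(q_i-\tfrac34)-t_i\big]m_i,\\
\Psi_0(s)&=\frac1{\rho\delta\Delta}\sum_{r=1}^3\big[E_\Delta(X_r(s))-\tr(X_r(s))\big],\\
\Psi(s)&=\Psi_0(s)+\sum_it_i+\Big(\sum_i(q_i-\tfrac34)\Big)^2-\frac{\|z-z^0\|^2}{100},\\
G(s)&=\Psi(s)+\frac1{200n}\sum_{j=1}^{2n}\sqrt{z_j(1-z_j)} .
\end{align*}
The function $\Psi_0$ is convex and nonnegative. By Lemma \ref{entropy}, $\Psi$ is $C^2$ on the open subset of $\R^{3n}$ where it is finite, and the sublevel sets of $G$ are compact subsets of that open set. Let $\cS$ be the set of states with $G\le1/100$. Note that $G(z^0,0)\le1/200$.

Let $M$ bound $\|\nabla\Psi\|$ on $\{G\le1\}$. Choose $\gamma>0$ so small that $z^0\in[3\gamma,1-3\gamma]^{2n}$ and that the derivative of $\sqrt{c(1-c)}$ exceeds $200nM$ on $(0,3\gamma]$. We say that $i$ is \emph{settled} at $s$ if
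\[
t_i<1\quad\mbox{and}\quad\min\{p_i,\,1-p_i,\,1-q_i\}<\gamma .
\]
This is an open condition. For nonempty $I\subseteq\{1,\dots,n\}$, let $\cS_I$ consist of the states in $\cS$ with $(p_i,q_i)=(p_i^0,\frac34)$ for all $i\notin I$. Indices outside $I$ are never settled on $\cS_I$. Let $\cB_I$ be the compact set of states in $\cS_I$ at which no index is settled.

We next define a descent map $T$. Let $\omega(c)=(\min\{c,1-c\}-\gamma)_+$. Let $\vartheta$ be the continuous function on $[0,1]$ that equals $0$ on $[0,2\gamma]$, the identity on $[3\gamma,1-3\gamma]$ and $1$ on $[1-2\gamma,1]$, and is affine on the two remaining intervals. The map $T$ performs two steps, with a parameter $\beta>0$:
\begin{itemize}
\item[1)] Replace each $z_j$ by $\vartheta(z_j)$.
\item[2)] At the resulting state, increase each $t_i$ by $\beta\,\omega(p_i)(1-\gamma-q_i)_+(-\partial\Psi/\partial t_i)_+$.
\end{itemize}

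\begin{lemma}\label{T}
For small $\beta$, the map $T$ is continuous on $\cS$, maps each $\cS_I$ into itself, and keeps settled indices settled. Each of its two steps either leaves the state unchanged or strictly decreases $G$.
\end{lemma}

\begin{proof}
Step 1) moves only coordinates within $3\gamma$ of $0$ or $1$, and it moves them toward that endpoint. Suppose that some coordinate moves. By the choice of $\gamma$, the derivative of $G$ along the segment is negative as long as $G\le1$. Since $\{G\le1\}$ is a compact subset of the domain of $\Psi$, the segment cannot leave it, and $G$ strictly decreases.

Step 2) is a gradient step in $t$ with coordinate step sizes in $[0,\beta]$. As $\nabla\Psi$ is Lipschitz near $\cS$, for small $\beta$ it decreases $G$ unless it is void. If $i$ is settled, step 1) keeps it so and step 2) does not change $t_i$. Finally, $\vartheta$ fixes the coordinates of $z^0$.
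\end{proof}

Let $D_I(s)$ be the diagonal matrix of order $2n$ whose entries are $\omega(p_i)$ and $\omega(q_i)$ for $i\in I$, and $0$ for $i\notin I$. Put
\[
Q_I(s)=D_I(s)\nabla_z^2\Psi(s)D_I(s),\qquad g_I(s)=D_I(s)\nabla_zG(s),
\]
where an entry of $g_I$ is $0$ whenever the corresponding entry of $D_I$ is. Both are continuous on $\cS$, because $\omega$ vanishes near $0$ and $1$.

\begin{lemma}\label{index}
Let $k=|I|$, $s\in\cB_I$ and $G(Ts)=G(s)$. Then $Q_I(s)$ has at least $k+1$ negative eigenvalues if $k\ge2$, and at least one if $k=1$.
\end{lemma}

\begin{proof}
From $G(s)\le1/100$ and $\|z-z^0\|^2\le2k$ we obtain
\[
\sum_it_i+\Big(\sum_{i\in I}(q_i-\tfrac34)\Big)^2\le0.03k .
\]
Hence at most $0.03k$ indices have $t_i\ge1$, and at least $0.75k-\sqrt{0.03k}$ indices of $I$ have $q_i>0$.

Consider $i\in I$ with $t_i<1$. Both steps of $T$ are void and $i$ is not settled. Therefore $p_i\in[3\gamma,1-3\gamma]$, $q_i\in\{0\}\cup[3\gamma,1-3\gamma]$ and $\partial\Psi/\partial t_i\ge0$. With $\pi_r=\langle\nabla E_\Delta(X_r(s)),m_i\rangle\ge0$, the last inequality gives
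\[
\pi_1+\pi_2+\pi_3\le\Delta\delta+3\tr(m_i)\le7\Delta\delta .
\]
Apply Lemma \ref{entropy} (iii) to $v_i^+$ and $v_i^-$. It shows that the quadratic form $\nabla^2E_\Delta(X_r(s))$ is at most $2(\delta\pi_r+\pi_r^2/\Delta)$ at both $d_i$ and $m_i$. Thus
\begin{equation}\label{diag}
\frac{\partial^2\Psi_0}{\partial p_i^2}+\frac{\partial^2\Psi_0}{\partial q_i^2}\le\frac{\rho\eta^2}{\delta\Delta}\cdot2(7+49)\Delta\delta^2=112\rho\eta^2\delta=0.0007 .
\end{equation}

Let $J$ consist of the coordinates $p_i$ and the nonzero coordinates $q_i$, for $i\in I$ with $t_i<1$. The entries of $D_I$ are positive on $J$, and $|J|\ge1.69k-\sqrt{0.03k}$. On $J$ the Hessian of $\Psi$ equals that of $\Psi_0$, plus a positive semidefinite matrix of rank at most one, minus $1/50$ times the identity. The Hessian of $\Psi_0$ on $J$ is positive semidefinite with trace at most $0.0007k$, by \eqref{diag}. So at most $0.035k$ of its eigenvalues reach $1/50$. Consequently the number of negative eigenvalues of $Q_I(s)$ is at least
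\[
|J|-0.035k-1\ \ge\ k-1+\big(0.655k-\sqrt{0.03k}\big).
\]
The last bracket is positive for $k=1$ and exceeds $1$ for $k\ge2$.
\end{proof}

We now come to the topological step.

\begin{lemma}\label{phase}
Under \eqref{data}, for every $p^0\in(0,1)^n$ there is $p\in[0,1]^n$ with
\[
\Big\|\sum_i(p_i-p_i^0)d_i\Big\|_e\le800\sqrt{\kappa\mu},\qquad
\sum_{i:\,0<p_i<1}m_i\preceq\big(\tfrac34\mu+800\sqrt{\kappa\mu}\big)e .
\]
\end{lemma}

\begin{proof}
Call a continuous map $\Gamma:\cW\to\cS$ \emph{admissible} if $\max_wG(\Gamma(w))<1/100$ and $\Gamma(w)\in\cS_{\{i:w_i>0\}}$ for all $w$. The constant map $(z^0,0)$ is admissible. Say that $\Gamma$ \emph{covers} $w$ if some index is settled at $\Gamma(w)$. Such an index necessarily has $w_i>0$.

We construct an admissible map that covers $\cW$, treating the faces in order of increasing dimension. No modification will unsettle an index at any $w$. So consider the face with vertex set $I$, let $k=|I|$, and suppose that its proper faces are covered. Its uncovered points form a compact set $U(\Gamma)$, on which $\Gamma(w)\in\cB_I$ and $w_i>0$ for all $i\in I$.

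Let $\chi(s)$ be the negative part of the $(k+1)$st smallest eigenvalue of $Q_I(s)$, or of the smallest one if $k=1$. By Lemmas \ref{T} and \ref{index} and compactness, there is $\alpha>0$ with
\begin{equation}\label{alpha}
G(s)-G(Ts)+\chi(Ts)>2\alpha\qquad\forall s\in\cB_I .
\end{equation}
The Hessian of $\Psi$ is uniformly continuous near $\cS$, and $G-\Psi$ is concave. Hence there is $c_0\in(0,1)$ such that
\begin{equation}\label{taylor}
G(z+cD_I(s)h,\,t)\le G(s)+c\,g_I(s)^Th+\frac{c^2}2\Big(h^TQ_I(s)h+\frac\alpha2\Big)
\end{equation}
for all $s=(z,t)\in\cS$, all unit vectors $h$ and $0\le c\le c_0$. Such a move stays in $[0,1]^{2n}$. It changes neither $t$ nor any coordinate within $\gamma$ of $0$ or $1$, so it keeps settled indices settled.

We describe one round of modification. Let $\Gamma_1=T\circ\Gamma$ and
\[
Z=\{w\in U(\Gamma):\ G(\Gamma(w))-G(\Gamma_1(w))\le\alpha\}.
\]
This is a compact subset of a space of dimension $k-1$, and $\chi(\Gamma_1(w))>\alpha$ on it by \eqref{alpha}. Choose $\zeta>0$ smaller than both $\alpha c_0/8$ and $1/100-\max_wG(\Gamma(w))$. Apply Lemma \ref{select} to $Q_I(\Gamma_1(w))$ plus $\alpha$ times the identity. It gives a continuous unit field $h$ on $Z$ with
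\[
h^TQ_I(\Gamma_1(w))h<-\alpha,\qquad g_I(\Gamma_1(w))^Th<\zeta .
\]
By Tietze's theorem and normalization, $h$ extends to a neighborhood of $Z$ in $\cW$ on which these inequalities persist and $w_i>0$ for all $i\in I$. Let $c:\cW\to[0,c_0]$ be continuous, equal to $c_0$ on $Z$, and supported in this neighborhood. Obtain $\Gamma_2(w)$ by adding $c(w)D_I(\Gamma_1(w))h(w)$ to the $z$-part of $\Gamma_1(w)$. By \eqref{taylor},
\[
G(\Gamma_2(w))\le G(\Gamma_1(w))+c(w)\zeta-\alpha c(w)^2/4 .
\]
It follows that $\Gamma_2$ is admissible and $U(\Gamma_2)\subseteq U(\Gamma)$. The difference $G(\Gamma(w))-G(\Gamma_2(w))$ is at least $\alpha c_0^2/8$ on $Z$, and at least $\alpha-c_0\zeta\ge\alpha c_0^2/8$ on $U(\Gamma)\setminus Z$. The constants $\alpha$ and $c_0$ do not depend on the round, and $G$ is bounded below. So the face is covered after finitely many rounds.

Once $\cW$ is covered, apply Lemma \ref{kkm} to the sets $\{w:\ i\mbox{ is settled at }\Gamma(w)\}$. It gives a state in $\cS$ at which every index is settled. After step 1) of $T$ we have a state in $\cS$ such that, for every $i$, $t_i<1$ and either $p_i\in\{0,1\}$ or $q_i=1$. Since $\Psi_0$ is finite there, Lemma \ref{entropy} (ii) gives $X_r\preceq\rho\mu e$ for $r=1,2,3$. Together with $\sum_it_im_i\preceq\mu e$, this yields
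\[
\pm\sum_i(p_i-p_i^0)d_i\preceq\frac{2\mu}\eta\,e,\qquad\sum_iq_im_i\preceq\Big(\frac34\mu+\frac{2\mu}\eta\Big)e .
\]
As $2\mu/\eta=800\sqrt{\kappa\mu}$, the lemma follows.
\end{proof}

\begin{lemma}\label{signs}
Under \eqref{data}, there are $\sigma_i\in\{-1,1\}$ with $\|\sum_i\sigma_id_i\|_e\le4\cdot10^4\sqrt{\kappa\mu}$.
\end{lemma}

\begin{proof}
Start with all $p_i=1/2$ and $\mu'=\mu$. While $\mu'\ge6400^2\kappa$ and fractional coordinates remain, apply Lemma \ref{phase} to those coordinates and replace $\mu'$ by $7\mu'/8$. The sum of $m_i$ over the fractional coordinates stays below $\mu'e$. The errors add up to at most $800\sqrt{\kappa\mu}/(1-\sqrt{7/8})\le12400\sqrt{\kappa\mu}$. Rounding any remaining coordinates arbitrarily costs at most $\min\{\mu,6400^2\kappa\}\le6400\sqrt{\kappa\mu}$. Take $\sigma_i=2p_i-1$.
\end{proof}

We pass from signs to general distributions by the binary rounding of \cite{LSV}.

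\begin{theorem}\label{local}
Let $(\xi_i,c_i)$, $1\le i\le n$, be independent random pairs, each taking finitely many values in $\cK^*\times\R$. Suppose that $\tau(\xi_i)\le\delta$, $\tr(\xi_i)\le\Delta\delta$ and $\sum_i\Ex\xi_i\preceq e$. If $0<\eps\le1$ and
\[
\delta\log(1+\Delta)\le10^{-11}\eps^2,
\]
then with positive probability
\[
\Big\|\sum_i(\xi_i-\Ex\xi_i)\Big\|_e\le\eps\qquad\mbox{and}\qquad\sum_ic_i\le\sum_i\Ex c_i .
\]
\end{theorem}

\begin{proof}
We change the distributions, without enlarging their supports, until they are point masses. For each $i$, first round the probabilities down to multiples of $2^{-L}$ and give the remainder to an outcome with least $c_i$. This does not increase $\sum_i\Ex c_i$. For large $L$ it changes $\sum_i\Ex\xi_i$ by at most $\eps/2$ in the norm $\|\cdot\|_e$.

Suppose now that all probabilities are multiples of $2^{-k}$, where $k\ge1$, and that the current mean $\sum_i\Ex\xi_i$ is below $2e$. For each $i$, the outcomes whose probability is an odd multiple of $2^{-k}$ are even in number. Pair them, and for each pair let $v^\pm$ be $2^{-k}$ times the two values of $\xi_i$. These vectors satisfy \eqref{data} with $2^{-k}\delta$ in place of $\delta$ and $\mu=2$.

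Move probability $2^{-k}$ within each pair in the direction given by Lemma \ref{signs}. Reversing all the signs if necessary, we do not increase $\sum_i\Ex c_i$. The probabilities are now multiples of $2^{-k+1}$, and the mean has moved by at most $4\cdot10^4\sqrt{2^{1-k}\kappa}$.

The sum of these errors over $k\ge1$ is below $1.4\cdot10^5\sqrt\kappa\le\eps/2$. Hence the mean stays below $2e$ for $k=L,\dots,1$, and the final point masses give the required outcome.
\end{proof}

\begin{remark}
The hypothesis $\tr(\xi_i)\le\Delta\delta$ holds when $\xi_i$ has at most $\Delta$ nonzero blocks. The power $\eps^2$ is needed even for $\Delta=1$: regarded as elements of the second-order cone, the vectors of Remark \ref{l1} have $\delta=2/n$, and every outcome has error $1/\sqrt n$.

The logarithm is needed as well. Take an orthant with one-dimensional blocks indexed by the subsets of $\{1,\dots,n\}$, and let $e$ be the vector of ones. Let $\xi_i$ be, with equal probabilities, $0$ or $1/n$ times the indicator of the subsets that contain $i$. Then $\delta=1/n$ and $\Delta=2^{n-1}$, and every outcome has error at least $1/4$.
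\end{remark}

\section{$l_0$ regularized convex cone programming}\label{sec-l0}

We return to \eqref{P}. Assume that it is feasible, that the box is bounded, and that $\nabla f$ is Lipschitz on the box with constant $L_f\ge0$. Put $R=\max_i\max\{u_i,-l_i\}$ and
\[
\bar\lambda=\lambda+\tfrac12L_fR^2,\qquad
\bar F=\min\{f(x)+\bar\lambda\|x\|_0:\ Ax-b\in\cK^*,\ l\le x\le u\}.
\]
If $f$ is affine, we take $L_f=0$, and $\bar F$ is the global minimum of \eqref{P}.

Let $\varphi_i(c)$ equal $c/u_i$ for $c>0$, $c/l_i$ for $c<0$, and $0$ for $c=0$. Let $\bar x$ solve the convex problem
\begin{equation}\label{relax}
\min\Big\{f(x)+\bar\lambda\sum_i\varphi_i(x_i):\ Ax-b\in\cK^*,\ l\le x\le u\Big\}.
\end{equation}
Its value is at most $\bar F$, because $\sum_i\varphi_i(x_i)\le\|x\|_0$ on the box.

For each column $a_i$ of $A$ choose $m_i$ with $-m_i\preceq a_i\preceq m_i$, and then choose $e\in\intr\cK^*$ with $\sum_i|\bar x_i|m_i\preceq e$. Let $\Delta\ge1$ bound the number of nonzero blocks of each $m_i$. For $\bar x_i\ne0$, let $r_i$ be $u_i$ or $-l_i$ according as $\bar x_i$ is positive or negative.

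\medskip\noindent
{\bf Randomized hard thresholding method for \eqref{P}:}\\[3pt]
Let $\delta>0$ be given.
\begin{itemize}
\item[1)] Solve \eqref{relax} and set $x=\bar x$.
\item[2)] For each $i$ with $\bar x_i\ne0$, set $\theta_i=\min\{r_i,\delta/\tau(m_i)\}$, where $\delta/0=\infty$.
\item[3)] Independently for each $i$ with $0<|\bar x_i|<\theta_i$, set $x_i={\rm sign}(\bar x_i)\theta_i$ with probability $|\bar x_i|/\theta_i$, and $x_i=0$ otherwise.
\end{itemize}
{\bf end}
\medskip

The output always lies in the box. The columns that are large at scale $\delta$ enter the analysis through
\[
\nu_\delta=\sum_{i:\ \bar x_i\ne0,\ r_i\tau(m_i)>\delta}|\bar x_i|\,\tau(m_i)\ \le\ \tr(e)=\nu .
\]

\begin{theorem}\label{l0}
Let $0<\eps\le1$, and let $x$ be produced by the above method.
\begin{itemize}
\item[\rm(i)] $\Ex F(x)\le\bar F+\lambda\nu_\delta/\delta$, and $\|A(x-\bar x)\|_e\le\eps$ with probability at least $1-4\nu\exp(-\eps^2/(12\delta))$.
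\item[\rm(ii)] If $4\delta\log(1+\Delta)\le10^{-11}\eps^2$, then some outcome satisfies both $F(x)\le\bar F+\lambda\nu_\delta/\delta$ and $\|A(x-\bar x)\|_e\le\eps$. If moreover $R\,\tau(m_i)\le\delta$ for all $i$, this outcome has $F(x)\le\bar F$.
\end{itemize}
\end{theorem}

\begin{proof}
By smoothness, $F(x)\le f(\bar x)+\sum_ic_i$, where
\[
c_i=\nabla_if(\bar x)(x_i-\bar x_i)+\tfrac12L_f(x_i-\bar x_i)^2+\lambda\|x_i\|_0 .
\]
If $\bar x_i=0$, then $c_i=0$. Otherwise $\Ex x_i=\bar x_i$,
\[
\Ex(x_i-\bar x_i)^2\le|\bar x_i|\theta_i\le R^2\varphi_i(\bar x_i),\qquad\Pr(x_i\ne0)\le|\bar x_i|/\theta_i .
\]
The last quotient equals $\varphi_i(\bar x_i)$ if $r_i\tau(m_i)\le\delta$, and $|\bar x_i|\tau(m_i)/\delta$ otherwise. Summing, we obtain
\[
f(\bar x)+\sum_i\Ex c_i\le f(\bar x)+\bar\lambda\sum_i\varphi_i(\bar x_i)+\lambda\nu_\delta/\delta\le\bar F+\lambda\nu_\delta/\delta .
\]

For feasibility we work in $\cK^*\times\cK^*$, with the point $(e,e)$ and parameter $2\nu$. For each index treated in step 3), put
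\[
\xi_i=\tfrac12\big(|x_i|m_i+x_ia_i,\ |x_i|m_i-x_ia_i\big).
\]
These vectors lie in the product cone and satisfy $\tau(\xi_i)\le\delta$, $\tr(\xi_i)\le\Delta\delta$ and $\sum_i\Ex\xi_i\preceq(e,e)$. The vector $A(x-\bar x)$ is the difference of the two components of $\sum_i(\xi_i-\Ex\xi_i)$. Theorem \ref{conc} (ii) and Theorem \ref{local}, applied with $\eps/2$, now give (i) and (ii). Under the last hypothesis of (ii) we have $\nu_\delta=0$.
\end{proof}

\begin{remark}
The bound $\|A(x-\bar x)\|_e\le\eps$ implies $Ax-b+\eps e\in\cK^*$. For covering problems, in which $l=0$, $a_i\in\cK^*$ and $b\in\intr\cK^*$, one may take $m_i=a_i$ and $e=A\bar x$. The bound then implies $Ax\succeq(1-\eps)b$.
\end{remark}

\section{Concluding remarks}\label{conclude}

We attached an entropy to every logarithmically homogeneous self-concordant barrier and used it to carry the Chernoff and Freedman inequalities over to arbitrary proper cones. A truncation of the same entropy, combined with a fixed point argument, gave a local lemma that is free of all dimensions. For problem \eqref{P}, these results give guarantees relative to a global minimum.

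Three limitations remain. First, the proof of Theorem \ref{local} gives no efficient algorithm, and we do not know whether one exists for general cones, as it does for the semidefinite cone \cite{EJ,JSS}. Second, we made no attempt to optimize its constant. Third, when $f$ is not affine, Theorem \ref{l0} compares with the problem having the larger weight $\bar\lambda$.

\end{document}
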